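# Sharp recovery thresholds for MIMO switched state-space models with Gaussian input

Claude

*Autonomous unpublished manuscript*

***Abstract*— When the state of a switched linear system is measured, a dominant submodel can be sought by minimizing a weighted sum of residual norms. The present paper determines how often the other submodels may be active before this approach fails. We consider long noise-free records of systems that are stable under arbitrary switching, with $n$ states, $m$ white Gaussian inputs, at least one output, and worst-case causal switching. If the dominant submodel is controllable and has $n$ nonzero poles of distinct moduli, the best threshold over all weights computed from the regressors is exactly $1/(2n+1/\beta_m)$. The constants $1/\beta_m=2,\ 3,\ 2+\sqrt2,\dots$ are explicit and tend to about $4.18$. Reweighting by a fixed positive continuous function of the residual norm does not raise the threshold. An explicit weight rule reaches this value for every controllable dominant submodel. By comparison, the unrelaxed $\ell_0$ problem has threshold $1/(\nu+1)$, where $\nu$ is the controllability index, and no estimator does better.**

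## I. Introduction

A switched system can be identified one submodel at a time, by treating the samples of the other submodels as outliers [1]. Bako, Le, Lauer and Bloch [2] developed this idea for MIMO state-space models with measured state. They relax an $\ell_0$ problem into a weighted sum of Euclidean norms. They prove that a submodel is recovered when its share of the data exceeds a bound depending on the regressors and the weights, and they propose a reweighting scheme for the remaining cases. This leaves open how small that share can be made by a good choice of weights. In a state-space model the question has a special feature: the switching signal also shapes the regressors, because a single foreign step moves the state for many steps afterwards.

Sharper data-dependent conditions were given in [3], [4]. Guarantees along a trajectory are known when the outliers are regularly spaced or occur at random times [5], [6], [7]. For instance, [6] allows each step to be attacked with conditional probability below $1/2$. Error bounds for corrupted state measurements, at times independent of the trajectory, appear in [8]. These results are sufficient conditions, and none covers switching limited only by a total count. In static regression, the dependence of $\ell_1$ breakdown on the design and on the weights was studied in [9], [10]. The constants $\beta_m$ used below come from spherical designs and neighborly polytopes [11], [12], and their limit $0.239$ is the Gaussian threshold of [13].

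In this paper, the input is white Gaussian, the system is stable under arbitrary switching, and the switching is causal. For a controllable dominant submodel with $n$ nonzero poles of distinct moduli, we show that optimal regressor-based weights tolerate any fraction of foreign samples below
$$\frac1{2n+1/\beta_m},$$
and that no such weights tolerate more. Each state thus adds $2$ to the denominator, while all the inputs together add at most $2\pi$. The classical scaling of the whole regressor to radial isotropic position [14] guarantees $1/(2n+2m)$, by an argument that we regard as folklore. That value is strictly smaller whenever $m\ge2$. We also find the threshold of the $\ell_0$ problem, which gives the exact price of the relaxation.

Section II sets up the problem. Section II-A proves the limit, Section II-B constructs the weights, and Section II-C proves their optimality and treats noise. Section II-D deals with the $\ell_0$ problem. Section III gives examples and Section IV concludes.

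## II. Recovery thresholds for switched state-space models

We consider the model
$$z(t)=M_{\sigma(t)}\varphi(t)+e(t),\qquad z(t)=\begin{bmatrix}x(t+1)\\ y(t)\end{bmatrix},\quad \varphi(t)=\begin{bmatrix}x(t)\\ u(t)\end{bmatrix},\tag{1}$$
for $t=0,\dots,N-1$. Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^{n_y}$, with $n,m,n_y\ge1$. The dominant submodel is $M_1=\left[\begin{smallmatrix}A&B\\ C&D\end{smallmatrix}\right]$, and $K$ is the number of times with $\sigma(t)\neq1$. The noise $e$ is zero unless stated otherwise. We assume the following.

- **(A1)** The $u(t)$ are independent $\mathcal N(0,I_m)$ vectors and $x(0)$ is fixed.
- **(A2)** There are finitely many submodels, and the system is exponentially stable under arbitrary switching.
- **(A3)** The mode $\sigma(t)$ is a function of $u(0),\dots,u(t)$ and of a random seed independent of the input. This function may depend on $N$.

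Assumption (A3) allows time-driven, Markov and state-dependent switching. The two estimators of [2] are
$$\min_M\ \#\{t: z(t)\neq M\varphi(t)\}\tag{2}$$
and
$$\min_M\ \sum_{t}w(t)\,\|z(t)-M\varphi(t)\|.\tag{3}$$

A *weight rule* is a measurable map, for each $N$, from $\Phi=[\varphi(0)\cdots\varphi(N-1)]$ to positive weights. Given a continuous $\psi:[0,\infty)\to(0,\infty)$, the *reweighted iteration* starts from a solution $M^{(0)}$ of (3). It obtains $M^{(k+1)}$ by solving (3) with weights $w(t)\psi(\|z(t)-M^{(k)}\varphi(t)\|)$. The scheme of [2] is the case $w\equiv1$, $\psi(r)=1/(r+\zeta)$.

A method *tolerates* $\rho$ at $M_1$ if, for every system containing $M_1$ and every switching law satisfying (A1)–(A3),
$$\mathbb P(K\le\rho N\text{ and the method does not return }M_1)\to0\qquad(N\to\infty).$$
An optimization problem returns $M_1$ if $M_1$ is its unique minimizer. An iteration returns $M_1$ if it converges to $M_1$. The *threshold* of a method is the supremum of the fractions it tolerates.

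**Notations.** Norms are Euclidean or spectral. The seed and $u(0),\dots,u(t-1)$ generate $\mathcal F_t$. Thus $x(t)$ is $\mathcal F_t$-measurable and $u(t)$ is independent of $\mathcal F_t$. The letter $\Gamma$ denotes constants independent of $N$.

Let $\xi$ be uniform on the unit sphere of $\mathbb R^m$. Put $c_1=1$, $\beta_1=1/2$ and, for $m\ge2$,
$$c_m=\big(1-2^{-2/(m-1)}\big)^{1/2},\qquad \beta_m=\mathbb P(|\xi_1|>c_m).$$
The density of $|\xi_1|$ is proportional to $(1-s^2)^{(m-3)/2}$. Integrating gives
$$\mathbb E\big[|\xi_1|;\,|\xi_1|>c_m\big]=\tfrac12\mathbb E|\xi_1|\qquad(m\ge2).\tag{4}$$
One finds $\beta_2=1/3$, $\beta_3=1-1/\sqrt2$ and $\beta_m\to0.2390\ldots$

We shall use the bounds $1/(2\pi)\le\beta_m\le1/2$. The upper bound holds because (4) gives $c_m\beta_m\le\frac12\mathbb E|\xi_1|\le c_m(1-\beta_m)$. For the lower bound, apply Cauchy–Schwarz to (4), with $\mathbb E\xi_1^2=1/m$ and $(\mathbb E|\xi_1|)^2\ge2/(\pi m)$. Finally, define
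$$\theta(q,m)=\frac1{2q+1/\beta_m}.\tag{5}$$

### A. A limit for all weight rules

After a large jump of the state, its modal components decay at different rates, while the input does not decay. The first lemma says that, whatever the weights, these components carry their weighted mass at almost disjoint times.

*Lemma 1:* Let $a_0,\dots,a_q$ be distinct positive numbers and let $0<\delta<1$. There is a constant $\Gamma$, depending only on these numbers, with the following property. For any $L$ and any $W_0,\dots,W_{L-1}\ge0$, not all zero, there are sets $I_0,\dots,I_q\subset\{0,\dots,L-1\}$ such that
$$\sum_i|I_i|\le L+\Gamma,\qquad \sum_{j\notin I_i}W_ja_i^j\le\delta Z_i,\quad\text{where } Z_i=\sum_jW_ja_i^j.$$

*Proof:* Put $f_i(j)=a_i^j/Z_i$ and $\delta'=\delta/(q+1)$. Let $I_i=\{j:f_i(j)\ge\delta'\max_kf_k(j)\}$. Then
$$\sum_{j\notin I_i}W_jf_i(j)\le\delta'\sum_k\sum_jW_jf_k(j)=\delta.$$
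For $i\ne k$, the geometric sequence $f_i/f_k$ lies in $[\delta',1/\delta']$ on $I_i\cap I_k$. This intersection therefore has at most $1+2\log(1/\delta')/|\log(a_i/a_k)|$ elements. Conclude with $\sum_i|I_i|\le L+\sum_{i<k}|I_i\cap I_k|$. ■

If the reweighted iteration converges to $M_1$, then passing to the limit shows that $M_1$ minimizes
$$F(M)=\sum_tw(t)\,\psi\big(\|z(t)-M_1\varphi(t)\|\big)\,\|z(t)-M\varphi(t)\|.\tag{6}$$
For $\psi\equiv1$ this is the objective of (3). The next theorem therefore limits both methods.

*Theorem 1:* Suppose that $A$ is Schur stable and that its nonzero eigenvalues take $q$ distinct moduli. Fix $\rho>\theta(q,m)$ and a continuous positive $\psi$. There exist a system with four submodels, including $M_1$, a switching law satisfying (A1)–(A3), and $p_*>0$, such that for every weight rule
$$\liminf_{N\to\infty}\ \mathbb P\big(K\le\rho N\text{ and }M_1\text{ does not minimize }F\big)\ge p_*.$$

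*Proof:* Write $\theta=\theta(q,m)$ and fix $0<\epsilon<\min\{1/2,(\rho-\theta)/4\}$.

*The system.* Choose eigenvalues $\lambda_1,\dots,\lambda_q$ with distinct nonzero moduli $a_1,\dots,a_q$, and put $a_0=1$. Choose complex left eigenvectors $\ell_i$ and a real vector $b\neq0$ with $\ell_ib=1$ for all $i$.

- Submodel 2 has the output equation of $M_1$ and the state equation $x(t+1)=\kappa b\,u_1(t)$.
- Submodels 3 and 4 have the state equation of $M_1$. They add $+\mu u_1(t)$ and $-\mu u_1(t)$, respectively, to its first output.

Every product of state matrices is zero or a power of $A$, so (A2) holds.

Submodel 2 is active exactly at the multiples $t_0$ of $L+1$. Hence $\Phi$ depends on the input alone. A time $t=t_0+1+j$ with $0\le j<L$ is said to have *phase* $j$. For such a time define $\omega_0(t)=u(t)$ and, for $i\ge1$,
$$\omega_i(t)=\frac{\ell_ix(t)}\kappa=\lambda_i^ju_1(t_0)+\frac1\kappa\sum_{l=1}^j\lambda_i^{l-1}\ell_iBu(t-l)\in\mathbb C=\mathbb R^2.$$
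Each $\omega_i(t)$ is a real-linear function of $\varphi(t)$. Call $t$ *regular* if
$$a_i^j/R\le\|\omega_i(t)\|\le Ra_i^j\qquad(i=0,\dots,q).$$

*The switching law.* Put $p_0=\beta_m$ and $p_i=1/2$ for $i\ge1$, so that $\sum_i1/p_i=1/\theta$. The seed selects a pair $(i,I)$ uniformly among those with $I\subset\{0,\dots,L-1\}$ and $p_i|I|\le(\theta+\epsilon)L$. It also selects a uniform unit vector $v$ in the space of $\omega_i$.

Each time with a phase undergoes a test, passed with probability $p_i+\epsilon$.

- If $i=0$ and $m\ge2$, the test is $|v^\top u(t)|>c\|u(t)\|$, where $c<c_m$ satisfies $\mathbb P(|\xi_1|>c)=\beta_m+\epsilon$.
- Otherwise the test is an independent coin toss.

Let $\chi(t)=1$ if the test is passed and $\chi(t)=-1$ if not. By (4) in the first case, and directly in the second, there is $\eta\in(0,1]$ depending only on $m$ and $\epsilon$ such that
$$\mathbb E\big[\chi(t)\,|v^\top\omega_i(t)|\ \big|\ \text{input},i,I\big]\ge\eta\|\omega_i(t)\|.\tag{7}$$

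A time with a phase is *marked* if it is irregular, or if its phase is in $I$ and it passes the test. At unmarked times with a phase, submodel 1 is active. At marked times, we choose between submodels 3 and 4 so that
$$z(t)-M_1\varphi(t)=\mu|u_1(t)|\operatorname{sgn}(v^\top\omega_i(t))\,\mathbf e.$$
Here $\mathbf e$ is the unit vector of the first output coordinate, and $\operatorname{sgn}0=1$. This law is causal.

*The parameters.* We choose them in the following order.

1. Take $R>1$ with $\mathbb P(|u_1(0)|\notin(1/R,R))+\mathbb P(\|u(0)\|\notin(1/R,R))<\epsilon$.
2. Put $\delta=\eta/(4R^2)$ and let $\Gamma$ be given by Lemma 1.
3. Take $L\ge\max\{1,\theta\Gamma\}/\epsilon$.
4. Take $\kappa$ so large that each phase is irregular with probability less than $\epsilon$, and that $\kappa b$ differs from the first column of $B$. This is possible because $\|\omega_i(t)\|/a_i^j\to|u_1(t_0)|$ as $\kappa\to\infty$, for $i\ge1$.
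5. Take $\mu>0$ so small that $\psi\ge(1-\delta)\psi(0)$ on $[0,\mu R]$.

Given $(i,I,v)$, the marking patterns of the successive periods are independent and identically distributed. The law of large numbers gives, almost surely,
$$\limsup K/N\le 1/L+\epsilon+(p_i+\epsilon)|I|/L\le\theta+4\epsilon<\rho.$$

*Failure of recovery.* Condition on the input, which fixes the weights. Let $W_j$ be the total weight of the regular times of phase $j$. With probability tending to one, these numbers are not all zero. Lemma 1 then yields an index $i$ with
$$p_i|I_i|\le\theta\sum_k|I_k|\le(\theta+\epsilon)L.$$
The seed selects this pair $(i,I_i)$ with probability at least $2^{-L}/(q+1)$. Condition on that event too, and put
$$X=\sum_{t\text{ regular}}\pm\,w(t)|v^\top\omega_i(t)|,$$
with the sign $+$ exactly at marked times. Regularity, (7) and Lemma 1 give
$$|X|\le RZ_i,\qquad \mathbb EX\ge\Big(\frac{\eta(1-\delta)}R-R\delta\Big)Z_i\ge2\delta RZ_i.$$
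Consequently $X>\delta RZ_i$ with probability at least $\delta$.

Define $\Lambda$ by $\Lambda\varphi(t)=(v^\top\omega_i(t))\mathbf e$, and consider the one-sided derivative of $F$ at $M_1$ in the direction $\Lambda$.

- At a time $t_0$, the residual is almost surely nonzero and orthogonal to $\mathbf e$. Its contribution is zero.
- An unmarked time with a phase contributes $\psi(0)w(t)|v^\top\omega_i(t)|$.
- A marked time contributes $-\psi(\mu|u_1(t)|)\,w(t)|v^\top\omega_i(t)|$.

The irregular times are all marked, so their contributions are nonpositive. At regular times, $|u_1(t)|\le R$. The derivative is therefore at most $-\psi(0)(X-\delta RZ_i)$, which is negative on the event above. We can take $p_*=\delta2^{-L}/(q+1)$. ■

Neither the system nor the switching law depends on the weight rule, so knowing all the submodels does not help in designing it. The constant $p_*$ is small, but the bound was obtained conditionally on the input. Hence, with probability tending to one over the input, *some* switching sequence with $K\le\rho N$ defeats the rule.

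### B. Construction of the weights

From now on, write $\theta=\theta(n,m)$ and $\beta=\beta_m$. Let $P$ minimize, over positive definite $n\times n$ matrices,
$$J(P)=\frac1N\sum_t\log\big(\|u(t)\|^2+x(t)^\top Px(t)\big)-2\theta\log\det P,$$
and set
$$w(t)=\big(\|u(t)\|^2+x(t)^\top Px(t)\big)^{-1/2}.\tag{8}$$
If there is no minimizer, use uniform weights. Up to a scalar factor, $P^{-1}$ is the Student scatter estimate [15] of the points $x(t)/\|u(t)\|$, with $1/(2\beta)$ degrees of freedom. The rule needs no knowledge of $\rho$ or of the submodels.

In this subsection and the next, $e$ may be any deterministic sequence with $\|e(t)\|\le\bar e$. Let $\mathcal E$ be the event that $N^{-2}\le\|u(t)\|\le N$ for all $t<N$. Its probability tends to one. On $\mathcal E$, assumption (A2) gives $\|x(t)\|\le\Gamma N$.

*Lemma 2:* Let $(A,B)$ be controllable and let $\rho<\theta$. With probability tending to one, $K\le\rho N$ implies that $J$ has a minimizer and that every minimizer satisfies $\|P\|\le N^\Gamma$.

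*Proof:* Put $\delta=N^{-2}$. We first show that the states do not concentrate near any subspace.

Fix $1\le k\le n$ and put $r=n-k+1$. For $t\ge r$, let $\tilde x(t)$ be the state obtained from $x(t-r)$ by $r$ steps of submodel 1, using the actual inputs and noise. Given $\mathcal F_{t-r}$, it is Gaussian with covariance $GG^\top$, where $G=[B\ AB\cdots A^{r-1}B]$. By controllability, $G$ has rank at least $r$.

An orthogonal projector $\Pi$ of rank $k$ has a kernel of dimension $r-1$, so $\Pi G\ne0$. By compactness, $\|\Pi G\|$ is bounded below uniformly in $\Pi$. It follows that
$$\mathbb P\big(\|\Pi\tilde x(t)\|<2\delta\mid\mathcal F_{t-r}\big)\le\Gamma\delta.$$
Apply Azuma's inequality to each residue class modulo $r$. Except with exponentially small probability, at most $\theta N/4$ times satisfy $\|\Pi\tilde x(t)\|<2\delta$.

On $\mathcal E$ we have $\|\tilde x(t)\|\le\Gamma N$. A net of projectors with mesh $\delta/(\Gamma N)$ has polynomial size. A union bound therefore shows that, with probability tending to one, every $\Pi$ has at most $\theta N/4$ times with $\|\Pi\tilde x(t)\|<\delta$.

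Now $\tilde x(t)=x(t)$ for all but $rK$ of the times $t\geq r$. Also $1\ge2(n+1)\theta=2\theta(k+r)$, since $\beta\le1/2$. So, for large $N$ and $K\le\rho N$, every projector of rank $k$ satisfies
$$\frac1N\#\{t:\|\Pi x(t)\|\ge\delta\}\ge1-r\theta-\frac\theta2\ge2\theta k+\frac\theta2.\tag{9}$$

Next let $P$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $\Pi_k$ project onto its first $k$ eigenvectors. Put $h_k=\log^+\lambda_k$ and $h_{n+1}=0$. The events $\|\Pi_kx(t)\|\ge\delta$ increase with $k$. Thus, on $\mathcal E$,
$$\log\big(\|u(t)\|^2+x(t)^\top Px(t)\big)\ge2\log\delta+\sum_{k=1}^n(h_k-h_{k+1})\mathbf 1\{\|\Pi_kx(t)\|\ge\delta\}.$$
Averaging over $t$ and using (9) gives
$$J(P)\ge2\log\delta+\frac\theta2\log^+\lambda_1+2\theta\sum_k\log^+(1/\lambda_k).$$
The sublevel sets of $J$ are therefore compact. Since $J(I_n)\le\Gamma\log N$, the bound on the minimizers follows. ■

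The next inequality joins the worst-case behavior of the state with the randomness of the input. It is what makes the two costs in (5) additive. Define
$$g(s)=\frac{|s|}2-(|s|-1)_+=\min\Big\{\frac{|s|}2,\ 1-\frac{|s|}2\Big\}.$$

*Lemma 3:* Let $Y=\xi_1/c_m$. If $\gamma\ge0$ and $|\alpha|+\gamma\le1$, then
$$\mathbb E\,g(\alpha+\gamma Y)\ge\frac{\alpha^2}2+\beta\gamma^2.$$

*Proof:* The variable $Y$ is symmetric, and $g(\lambda s)\ge\lambda g(s)$ for $0\le\lambda\le1$. We may therefore assume $\alpha\ge0$ and $\alpha+\gamma=1$. The case $\gamma=0$ is immediate.

Otherwise put $\tau=\alpha/\gamma$, $V=|Y|$ and $H(s)=\mathbb E(V-s)_+$. By symmetry,
$$\mathbb E|\alpha+\gamma Y|=\gamma\big(\tau+H(\tau)\big),\qquad \mathbb E(|\alpha+\gamma Y|-1)_+=\frac\gamma2\big(H(1)+H(1+2\tau)\big).$$
Since $\gamma=1/(1+\tau)$, the claim is equivalent to
$$Q(\tau):=H(\tau)-H(1)-H(1+2\tau)\ \ge\ \frac{2\beta-\tau}{1+\tau}.\tag{10}$$

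We use the two facts
$$H(0)-2H(1)=2\beta,\qquad H(0)\le1.$$
Both are clear for $m=1$. For $m\ge2$ the first follows from (4). For $m=2$ we have $H(0)=4/(\pi\sqrt3)<1$. For $m\ge3$ the density of $V$ is nonincreasing, so $H(0)=2\mathbb E[V;V<1]\le1-\beta$.

If $\tau\le2\beta$, then $Q(\tau)\ge H(0)-\tau-2H(1)=2\beta-\tau$, which gives (10).

If $\tau\ge1$, then $Q(\tau)\ge-H(1)\ge(2\beta-1)/2$. This gives (10), because its right side decreases in $\tau$.

There remains the range $2\beta<\tau<1$, which is empty for $m=1$. For $m=2$ we have $V\le2/\sqrt3<1+2\tau$. Hence $Q(\tau)\ge0$, while the right side of (10) is negative.

For $m\ge3$, the distribution function of $V$ is concave, so $\mathbb P(V\le s)\ge(1-\beta)s$ on $[0,1]$. Integrating gives $H(\tau)\ge H(0)-\tau+(1-\beta)\tau^2/2$. Therefore
$$Q(\tau)-\frac{2\beta-\tau}{1+\tau}\ge\frac{\tau}{2(1+\tau)}\Big[\tau^2-\tau+\beta(4-\tau-\tau^2)\Big].$$
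The bracket is at least $2\beta-1/4$, which is positive since $\beta\ge1/(2\pi)$. ■

### C. Optimality and robustness to noise

*Theorem 2:* Assume (A1)–(A3), let $(A,B)$ be controllable, and let $\rho<\theta(n,m)$. Use the weights (8). With probability tending to one, $K\le\rho N$ implies that $\Phi$ has full row rank and that every solution $\hat M$ of (3) satisfies
$$\frac{\sum_tw(t)\|(\hat M-M_1)\varphi(t)\|}{\sum_tw(t)}\le\frac{2\bar e}{c_m(\theta-\rho)}.\tag{11}$$
In particular, without noise, $M_1$ is the unique solution.

*Proof:* Fix an $n\times n$ matrix $T$ and a unit vector $(a,b)\in\mathbb R^n\times\mathbb R^m$. Define $d_t=(\|Tx(t)\|^2+\|u(t)\|^2)^{1/2}$ and
$$\alpha_t=\frac{a^\top Tx(t)}{d_t},\qquad\gamma_t=\frac{\|b\|\,\|u(t)\|}{d_t},\qquad s_t=\frac{a^\top Tx(t)+b^\top u(t)/c_m}{d_t}.$$
By Cauchy–Schwarz, $|\alpha_t|+\gamma_t\le1$ and $|s_t|\le1/c_m$. Given $\mathcal F_t$ and $\|u(t)\|$, the variable $s_t$ is distributed as $\alpha_t+\gamma_tY$. By Lemma 3, the bounded variables
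$$\Delta_t=g(s_t)-\alpha_t^2/2-\beta\gamma_t^2$$
satisfy $\mathbb E[\Delta_t\mid\mathcal F_t]\ge0$. Azuma's inequality shows that $\sum_t\Delta_t\ge-(\theta-\rho)N/4$, except with exponentially small probability, uniformly in $(T,a,b)$.

Each $\Delta_t$ is a Lipschitz function of $(a,b)$ and of the unit vector $(Tx(t),u(t))/d_t$. On $\mathcal E$, this unit vector is Lipschitz in $T$ with constant $2\|x(t)\|/\|u(t)\|\le\Gamma N^3$. A union bound over a net of polynomial size now gives, with probability tending to one,
$$\sum_t\Delta_t\ge-(\theta-\rho)N/2\tag{12}$$
simultaneously for all $(a,b)$ and all $\|T\|\le N^\Gamma$.

By Lemma 2, we may take $T=P^{1/2}$ in (12). Then $1/d_t=w(t)$. The equation $\nabla J(P)=0$ and its trace give
$$\sum_tw(t)^2\,Tx(t)x(t)^\top T=2\theta NI_n,\qquad\sum_tw(t)^2\|u(t)\|^2=(1-2n\theta)N=\frac{\theta N}\beta.$$
Hence
$$\sum_t(\alpha_t^2/2+\beta\gamma_t^2)=\theta N(\|a\|^2+\|b\|^2)=\theta N,$$
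and (12) yields $\sum_tg(s_t)\ge(\theta+\rho)N/2$.

Let $S=\{t:\sigma(t)\ne1\}$. The inequalities $|s|\ge2g(s)$ and $-|s|\ge2g(s)-2$ imply
$$\sum_{t\notin S}|s_t|-\sum_{t\in S}|s_t|\ge2\sum_tg(s_t)-2K\ge(\theta-\rho)N\ge c_m(\theta-\rho)\sum_t|s_t|.$$
Every nonzero linear form in $\varphi$ is a multiple of some $a^\top Tx+b^\top u/c_m$. Since $(\theta-\rho)N>0$, no such form vanishes on all the samples, so $\Phi$ has full row rank.

We pass from linear forms to matrices by the standard averaging device (compare [16]). Apply the last inequality to the form $f^\top\Lambda\varphi$, with $f$ a standard Gaussian vector, and take the expectation over $f$. For every $\Lambda$ this gives
$$\sum_{t\notin S}w(t)\|\Lambda\varphi(t)\|-\sum_{t\in S}w(t)\|\Lambda\varphi(t)\|\ge c_m(\theta-\rho)\sum_tw(t)\|\Lambda\varphi(t)\|.\tag{13}$$
This is a quantitative form of the condition in [2, Lemma 1]. For $\Lambda=\hat M-M_1$, optimality and the triangle inequality bound the left side of (13) by $2\bar e\sum_tw(t)$. This proves (11). ■

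Theorems 1 and 2 together give the main result.

*Corollary 1:* Let $(A,B)$ be controllable, and let $A$ be Schur stable with $n$ nonzero eigenvalues of distinct moduli. In the noise-free case, the largest threshold of (3) at $M_1$, over all weight rules, is
$$\frac1{2n+1/\beta_m}.$$
It is attained by (8). No reweighted iteration with a fixed continuous positive $\psi$ has a larger threshold.

The poles in Corollary 1 are necessarily real. A generic stable matrix $A$ has $q\ge n/2$, so for generic submodels the two theorems determine the best threshold within a factor of two.

### D. The threshold of the $\ell_0$ problem

Return to noise-free data. For a controllable pair $(A,B)$, let $\nu$ be the smallest integer such that $[B\ AB\cdots A^{\nu-1}B]$ has rank $n$. Put $p=(n+n_y)(n+m)$.

*Theorem 3:* Assume (A1)–(A3) and let $(A,B)$ be controllable.

(i) Almost surely, $M_1$ is the unique solution of (2) whenever $K<(N-\nu-p)/(\nu+1)$.

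(ii) There is a matrix $M_1'\ne M_1$, with the same pair $(A,B)$, such that no method tolerates $1/(\nu+1)$ at both $M_1$ and $M_1'$.

*Proof:* (i) Let $\mathbb F$ be the countable field generated by the entries of the submodels and of $x(0)$. Almost surely, the $Nm$ input entries are algebraically independent over $\mathbb F$.

Take any $\Lambda=[\Lambda_x\ \Lambda_u]\ne0$, possibly depending on the data. Put $h_0=\Lambda_u$ and $h_j=\Lambda_xA^{j-1}B$ for $j\ge1$. Let $r$ be the first index with $h_r\ne0$. By controllability, $r\le\nu$.

Call a time *fitted* if $M_1$ or $M_1+\Lambda$ has zero residual there. At a fitted time $t$,
$$x(t+1)=Ax(t)+Bu(t)+\iota_t\Lambda'\varphi(t),$$
where $\iota_t\in\{0,1\}$ and $\Lambda'$ consists of the first $n$ rows of $\Lambda$. If $t,\dots,t+r$ are all fitted, then for $0\le j\le r$,
$$\Lambda\varphi(t+j)=\Lambda_xA^jx(t)+\sum_{l=0}^jh_{j-l}u(t+l)+\sum_{l=0}^{j-1}\iota_{t+l}\Lambda_xA^{j-1-l}\Lambda'\varphi(t+l).$$
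By induction on $j$, we obtain $\Lambda\varphi(t+r)=h_ru(t)+E_tx(t)$, where $E_t$ has entries in $\mathbb F(\Lambda)$.

If this vector vanishes, one entry of $u(t)$ is a rational function, over $\mathbb F(\Lambda)$, of the other entries of $u(t)$ and of earlier inputs. Suppose this happens for $k$ values of $t$. Then all the input entries lie in a field generated over $\mathbb F$ by $p+Nm-k$ numbers. Algebraic independence forces $k\le p$.

Let $N_0$ count the unfitted times, and let $N_1$ count the times at which exactly one of the two matrices has zero residual. At least $N-r-(r+1)N_0$ windows $t,\dots,t+r$ are entirely fitted. All but $p$ of them end at a time counted by $N_1$. Thus
$$N_1+(\nu+1)N_0\ge N-\nu-p.$$
The costs of $M_1$ and $M_1+\Lambda$ in (2) add up to
$$N_1+2N_0\ge\frac{2(N-\nu-p)}{\nu+1}>2K.$$
The cost of $M_1$ is at most $K$, so that of $M_1+\Lambda$ is strictly larger.

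(ii) Choose a nonzero row $\ell$ with $\ell A^jB=0$ for $0\le j\le\nu-2$. Obtain $M_1'$ by adding $\ell$ to the first row of $C$. Take $x(0)=0$ and $M_2=0$, and activate $M_2$ exactly when $t\equiv\nu\pmod{\nu+1}$.

Then $K\le N/(\nu+1)$, and $\ell x(t)=0$ whenever the dominant submodel is active. The systems $\{M_1,M_2\}$ and $\{M_1',M_2\}$ therefore produce identical data for every input. ■

## III. Examples

Table I compares the two thresholds for submodels covered by Corollary 1, using the generic value $\nu=\lceil n/m\rceil$. With one input, the relaxation costs exactly a factor of two. With $B$ of full row rank, it costs a factor of at least $n+1$.

TABLE I. Thresholds under worst-case causal switching.

| $(n,m)$ | $(3,1)$ | $(3,2)$ | $(10,3)$ | $(10,m)$, $m\to\infty$ |
|---|---|---|---|---|
| Problem (2) | $1/4$ | $1/3$ | $1/5$ | $1/2$ |
| Problem (3), best weight rule | $1/8$ | $1/9$ | $1/(22+\sqrt2)$ | $1/24.18\ldots$ |

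These values do not conflict with the successful experiment in [2], which uses one particular system and random switching. The weights matter, however. Started from uniform weights, the scheme of [2] can miss every submodel even when foreign samples are arbitrarily rare.

*Proposition 1:* For every $\rho>0$ and $\zeta>0$, there is a system with $n=m=n_y=1$, three controllable submodels and periodic switching, satisfying (A1)–(A3), with the following property. Almost surely, for all large $N$, we have $K\le\rho N$, and no iterate or accumulation point of the scheme $w\equiv1$, $\psi(r)=1/(r+\zeta)$ is a submodel.

*Proof:* For an integer $L\ge3$ and $0<\tau<1$, take
$$M_1=\begin{bmatrix}0&\tau\\0&0\end{bmatrix},\qquad M_2=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad M_3=\begin{bmatrix}0&\tau\\1/\tau&L\end{bmatrix}.$$
Repeat the mode pattern $2,3,1,\dots,1$ with period $L$, so that $K/N\to2/L$. Let
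$$\mathcal G(M)=\frac1N\sum_t\log(\|z(t)-M\varphi(t)\|+\zeta).$$
By concavity of the logarithm, $\mathcal G$ does not increase along the iteration [17].

Consider the matrix $\left[\begin{smallmatrix}0&\tau\\1/\tau&0\end{smallmatrix}\right]$. In modes 1, 2 and 3, its residual norms are at most $|u(t-1)|$, $|u(t)|+|u(t-1)|$ and $L|u(t)|$, respectively. Their average is eventually below $2$, so the same is true for $M^{(0)}$. Jensen's inequality gives $\mathcal G(M^{(0)})\le\log(2+\zeta)$.

Put $\bar\mu=\mathbb E\log|u(0)|$. In modes 1 and 2, the output residual of $M_3$ is centered Gaussian with standard deviation at least $L$. In mode 3, that of $M_1$ or $M_2$ is centered Gaussian with standard deviation at least $1/\tau$. By the law of large numbers,
$$\liminf\mathcal G(M_3)\ge\Big(1-\frac1L\Big)(\log L+\bar\mu)+\frac{\log\zeta}L,$$
$$\liminf\mathcal G(M_i)\ge\frac{\log(1/\tau)+\bar\mu}L+\Big(1-\frac1L\Big)\log\zeta\qquad(i=1,2).$$
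Choose $L>2/\rho$ large and then $\tau$ small, so that both bounds exceed $\log(2+\zeta)$. The claim follows from the continuity of $\mathcal G$. ■

On these same systems, the weights (8) recover $M_1$ in one convex solve, with probability tending to one, as soon as $L>8$.

## IV. Conclusion

For stable switched systems with white Gaussian input and causal switching, we bounded how far regressor-based weights and fixed reweighting can improve the sum-of-norms method of [2]. The threshold is exactly $1/(2n+1/\beta_m)$ when the dominant submodel is controllable and has $n$ nonzero poles of distinct moduli. The $\ell_0$ problem has threshold $1/(\nu+1)$.

The results are asymptotic in $N$ and worst-case over the other submodels. The construction in Theorem 1 uses a large state jump, together with output deviations that are small on the scale of $\psi$. It does not cover reweighting functions adapted to the observed residual scale, for which only the limit of Theorem 3 is established here. The exact threshold for complex or repeated poles, and the gain available from feedback inputs, remain open.
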